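# Fresh Randomness is the Antidote to Byzantine Workers: Tight Lower Bounds for Variance Reduction and Communication Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling, variance reduction and unbiased compression make Byzantine-robust training provably cheaper than full-batch robust gradient descent. These guarantees allow omniscient attackers, but they assume new random bits at every iteration. We prove that no algorithm can do without this assumption.

Consider $n$ workers with $m$ smooth non-convex losses each, and let $T=L\Delta/\varepsilon^2$. Suppose that a constant fraction of the workers is Byzantine, the heterogeneity is a sufficiently large constant times $\varepsilon$, and the dimension is polynomially large. Then every method that draws new seeds fewer than $T/\mathrm{polylog}(nmT)$ times needs $\Omega(nmT)$ gradient evaluations to find an $\varepsilon$-stationary point. With polynomially many evaluations, it also needs $\Omega(nT)$ messages. These are the costs of full-batch gradient descent. The seeds may be infinitely long, and the objective and the Byzantine set are fixed before any seed is drawn. For a small Byzantine fraction, $O(T\log T)$ evaluations suffice on the same problems if the seed is renewed at every iteration.

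## 1 Introduction

Collaborative and federated learning rely on machines that the organizer does not control. Some of them, called Byzantine workers, may send arbitrary messages. They are conventionally treated as omniscient: they know the data, the algorithm and the state of every other machine.

A central message of recent theory is that robustness is compatible with the randomized techniques that make training cheap. Wu et al. (2020) brought variance reduction to this setting. Gorbunov et al. (2023) combined it with compression for non-convex problems in Byz-VR-MARINA. Rammal et al. (2024) improved the rates, and Malinovsky et al. (2023) added client sampling.

These analyses need the next minibatch to be independent of the current iterate. Since Byzantine workers influence the iterate, they must be unable to predict that minibatch. However, runs are often seeded once, datasets are shuffled once per epoch, and indices are prefetched. An attacker who sees the state of the good workers then also sees their future choices.

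It is not clear that this should matter. The attacker can change neither the good workers' losses nor their samples, and a method might filter out its influence on the iterates. This leads to the first question:

> **Q1:** *Can a Byzantine-robust method use fewer gradients than full-batch gradient descent when its random choices are drawn well in advance?*

Compression masks and participation schedules are also commonly generated from shared seeds, which raises a second question:

> **Q2:** *Can unbiased compression or client sampling save communication in the same situation?*

We give negative answers to **Q1** and **Q2** for general smooth non-convex problems with heterogeneous data. Appendix A discusses related work.

**Table 1.** Total number of component gradients needed to reach $\|\nabla f(x)\|\le\varepsilon$. Here $\zeta=320\varepsilon$, $\delta$ is a small constant, and the conditions of Theorem 2.1 hold.

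| New seeds are drawn | Byzantine workers? | Complexity | Reference |
|---|---|---|---|
| every iteration | yes | $O(nm+n\sqrt m\,T)$ | Rammal et al. (2024), under weaker assumptions |
| every iteration | yes | $O(T\log T)$ | Thm. 2.2(b) |
| once | no | $O(T\log T)$ | Thm. 2.2(b) |
| **at most $T/\mathrm{polylog}$ times** | **yes** | $\Theta(nmT)$ | **Cor. 2.1(a)**, Thm. 2.2(a) |
| **once per epoch** | **yes** | $\widetilde\Theta(nmT)$ | **Cor. 2.1(b)**, Thm. 2.2(a) |

**Our Contributions.** The workers are split as $[n]=\mathcal G\sqcup\mathcal B$ into good and Byzantine ones, with $|\mathcal B|\le\delta n$. The goal is a point with $\|\nabla f(x)\|\le\varepsilon$, where

$$f(x)=\frac1{|\mathcal G|m}\sum_{i\in\mathcal G}\sum_{j=1}^m f_{i,j}(x),\qquad x\in\mathbb R^d .$$

**⋄ A lower bound for all methods.** Theorem 2.1 shows that a method must either pay the full-batch cost or renew its randomness nearly as often as gradient descent takes steps. It assumes no linear span, permutation invariance or particular aggregation rule.

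**⋄ Tight oracle complexity.** With few seeds, full-batch robust gradient descent is optimal up to a constant. With one reshuffling per epoch, it is optimal up to logarithms.

**⋄ Tight message complexity.** With few seeds, client sampling saves at most a constant factor in messages. The same holds for compression in the worst case over unbiased compressors.

**⋄ Data poisoning suffices.** Against a method that is seeded once, the attackers only choose their own datasets and then follow the protocol. Checking their computations does not help.

## 2 Byzantine-Tolerant Optimization with Stale Randomness

**Methods and attacks.** We let a single procedure control all machines, which only strengthens a lower bound.

**Definition 2.1 (Method).** A method is a measurable deterministic rule that chooses, from everything it has seen, one of three actions.

- **Call** $(i,j,x)$: receive a value and a vector. They equal $f_{i,j}(x)$ and $\nabla f_{i,j}(x)$ if $i\in\mathcal G$.
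- **Refresh**: receive a new *seed*, an infinite string of independent random bits.
- **Stop**: output a point $\widehat x$.

We write $\mathsf C$ and $\mathsf R$ for the numbers of calls and refreshes. We write $\mathsf V$ for the number of *visits*, that is, maximal blocks of consecutive calls to the same worker.

**Definition 2.2 (Attack).** An attack answers the calls to Byzantine workers. It may use the instance, the history and the seeds already drawn. It does not know future seeds.

One refresh can supply all machines with unlimited independent randomness. The analysis of Byz-VR-MARINA corresponds to one refresh per iteration.

**Assumptions.** Our hard instances satisfy the following conditions.

**Assumption 2.1.** Every $f_{i,j}$ with $i\in\mathcal G$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2.** $\|\nabla f_{i,j}(x)-\nabla f(x)\|\le\zeta$ for all $i\in\mathcal G$, $j\in[m]$ and $x\in\mathbb R^d$.

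They imply the assumptions of Gorbunov et al. (2023) for non-convex problems, with $L_\pm,\mathcal L_\pm\le L$. They also imply uniformly bounded variance. An *instance* consists of $\mathcal B$ and the good workers' losses. Throughout, $T=L\Delta/\varepsilon^2$.

**Challenges in proving a lower bound for a fixed objective.** Lower bounds for deterministic methods build the objective after seeing which components are queried. Here the objective comes first. It must therefore contain a hard region for every seed, and the attackers must steer the method into the right one. A method could resist by removing the individual contributions of workers, or by listening only to a few workers, who are probably all good.

Our instance blocks both defenses. Progress requires the iterate to carry the *keys* of $k$ different teams of workers. Each team holds only its own noisy copy of the next descent direction. Any useful combination of these copies correlates more with one of them than with an unseen copy, so the method obtains only keys that workers actually hold. It cannot tell the teams apart, and hence every set of $k$ keys it tries is likely to include a Byzantine key. That key determines which components of the *good* workers are informative.

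The method's queries may themselves depend on the Byzantine keys. We resolve this circularity by a rejection sampling step that leaves the distribution of the keys unchanged.

**General Non-Convex Functions.** We now state the main result. Proofs are in Appendix C.

**Theorem 2.1.** *There are absolute constants $c_0\in(0,1]$ and $C_0\ge 2/c_0$ with the following property. Let $\delta\in(0,1/2)$, let $Q\ge1$ be an integer, and put $\beta=\lceil4\ln(50Q)\rceil$ and $k=\lceil\beta/\delta\rceil$. Assume that*

$$\zeta\ge320\,\varepsilon,\qquad n\ge4k,\qquad T\ge C_0k^5,\qquad d\ge C_0\,nmT^6 .$$

*Then there is a distribution over instances satisfying Assumptions 2.1 and 2.2 such that, for every method, some attack gives*

$$\mathbb P\left[\ \|\nabla f(\widehat x)\|\le\varepsilon,\quad \mathsf C\le Q,\quad \min\Big\{\frac{\mathsf C}{nm},\frac{\mathsf V}{n}\Big\}+k^5\,\mathsf R<c_0T\ \right]\le\frac1{10}. \tag{1}$$

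The distribution depends on neither the method nor its seeds. By averaging, each method also satisfies (1) on one fixed instance. For constant $\delta$ and polynomial $Q$, we have $k=O(\log(nmT))$. Thus a refresh, however many bits it supplies, replaces only polylogarithmically many full passes over the data.

Call a method *successful* if it outputs an $\varepsilon$-stationary point with probability at least $1/2$, for every instance and attack.

**Corollary 2.1 (Oracle complexity).** *Let the conditions of Theorem 2.1 hold with $Q=\lceil nmT\rceil$, and consider a successful method.*

*(a) If it makes at most $c_0T/(2k^5)$ refreshes, it needs at least $c_0nmT/2$ calls in the worst case.*

*(b) If its consecutive refreshes are at least $\tau$ calls apart, it needs at least $\frac{c_0}4\min\{nm,\tau/k^5\}\,T$ calls in the worst case.*

Taking $\tau=nm$ covers all methods that draw their randomness once per epoch.

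**Communication compression.** In a *server-based protocol*, workers communicate only with the server. The server decides, from the seeds and the messages it has received, who speaks next and when to refresh.

**Corollary 2.2 (Communication).** *Let the conditions of Theorem 2.1 hold. A successful server-based protocol with at most $Q$ calls and at most $c_0T/(2k^5)$ refreshes needs, in the worst case, at least $c_0nT/5$ uplink messages in expectation. This holds whatever the length of the messages.*

*In particular, let $\mathcal Q(x)=(1+\omega)x$ with probability $1/(1+\omega)$, and $\mathcal Q(x)=0$ otherwise. Suppose that in each of $K$ rounds every worker sends one vector through an independent copy of $\mathcal Q$, whose coins are read from the seeds on a fixed schedule. Then $K\ge c_0(1+\omega)T/5$.*

The operator $\mathcal Q$ is an unbiased compressor with parameter $\omega$. With fresh randomness and $\varepsilon^2\gtrsim\delta\zeta^2$, Rammal et al. (2024) need only $O\big((1+\omega\sqrt{\delta+1/n})T\big)$ rounds for every such compressor.

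**Matching upper bounds.** The following simple method, built from standard ingredients, shows what Theorem 2.1 should be compared with.

> **Algorithm 1.** Set $x^0=0$. For $t=0,1,\dots$:
> 1. Choose a batch $I_t$ of pairs $(i,j)$ and call each pair at $x^t$.
> 2. Let $g^t$ be the mean of a largest subfamily of the returned vectors with diameter at most $2\zeta$.
> 3. If $\|g^t\|\le3\varepsilon/4$, output $x^t$. Otherwise set $x^{t+1}=x^t-g^t/L$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, with $T\ge2$ and $200\,\delta\zeta\le\varepsilon\le\zeta$. Against every attack, Algorithm 1 outputs an $\varepsilon$-stationary point within $12T$ iterations:*

*(a) always, if every batch consists of all $nm$ pairs;*

*(b) with probability $0.9$, if each batch consists of $O(\zeta^2\varepsilon^{-2}\log T)$ uniform pairs drawn after a refresh (when $\mathcal B=\varnothing$, one refresh is enough for all batches);*

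*(c) with probability $0.9$, if one batch of $O(d\,\zeta^2\varepsilon^{-2}\log T)$ uniform pairs is drawn at the start and reused.*

Part (a) uses $O(nmT)$ calls and $O(nT)$ visits. Hence Corollary 2.1(a) and the message bound are tight whenever $200\delta\zeta\le\varepsilon\le\zeta/320$. Part (b) shows that neither Byzantine workers alone nor stale randomness alone causes the loss. It also shows that, for constant $\delta$, the threshold on the number of refreshes is correct up to logarithms. Part (c) shows that, for $\zeta=O(\varepsilon)$, the dimension in Theorem 2.1 must grow almost linearly with $nm$.

**Scope.** Our results do not contradict the guarantees for Byz-VR-MARINA. They show that its use of fresh randomness cannot be designed away. The hard instances are artificial, the attack is computationally unbounded, and the exponents are not optimized. We do not settle the convex or Polyak–Łojasiewicz cases.

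## A Detailed Related Work

**Byzantine lower bounds.** Alistarh et al. (2018) and Yin et al. (2018) prove statistical lower bounds. Karimireddy et al. (2021) treat permutation-invariant methods, and Karimireddy et al. (2022) establish the error floor caused by heterogeneity. Shi et al. (2025) bound the complexity of span methods built on a black-box aggregator. None of these bounds depends on when randomness is drawn, and none forces full passes over a finite sum.

**Visible randomness.** The closest result in spirit is due to Ajtai et al. (2022). They transfer deterministic communication lower bounds to streaming algorithms whose state is visible to an adversary. Their adversary chooses the input, while ours cannot alter the objective. Shumailov et al. (2021) attack SGD by changing the order of the data, which our adversary only observes.

**Techniques.** The full-batch lower bound for deterministic non-convex finite sums is due to Emmenegger et al. (2021), following Woodworth and Srebro (2016). Our resisting tables adapt their argument. Hidden random directions and a bounded retraction come from Carmon et al. (2020). Confining the noise to the frontier of a chain comes from Arjevani et al. (2023). Reserving a nearly orthogonal direction for each possible sample appears in Feldman (2016). The principle that an accurate estimate must correlate with its contributors underlies fingerprinting arguments (Bun et al., 2014). Theorem 2.2 combines diameter-based averaging (El Mhamdi et al., 2018) with a covering argument as in Yin et al. (2018).

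## B Useful Facts

**(F1)** Let $\sigma$ be the odd function with $\sigma'(t)=\min\{1,(2-|t|)_+\}$, and let $\sigma_a(t)=a\sigma(t/a)$. Then $\sigma_a$ is $1/a$-smooth and equals the identity on $[-a,a]$. Moreover, $|\sigma_a|\le3a/2$, $0\le\sigma_a'\le1$ and $|t\sigma_a'(t)|\le2a$.

**(F2)** Let $\psi(0)=1$ and $\psi'(t)=-(1-|t-2|)_+$, so that $\psi=1$ on $[0,1]$ and $\psi=0$ on $[3,\infty)$. For a closed convex set $\mathcal C$, the function $\psi(\mathrm{dist}(\cdot,\mathcal C)/a)$ is $a^{-1}$-Lipschitz and $a^{-2}$-smooth. Indeed, its gradient is the gradient of $\psi(\|\cdot\|/a)$ composed with the nonexpansive map $s\mapsto s-\mathrm{proj}_{\mathcal C}s$.

**(F3)** Let $h$ be a maximum of finitely many affine *pieces* with gradients of norm at most $\Lambda$. Its Moreau envelope $\widetilde h(x)=\min_{x'}\{h(x')+\frac12\|x'-x\|^2\}$ is $1$-smooth, and $0\le h-\widetilde h\le\Lambda^2/2$. The minimizer $x'$ is characterized by the condition that $x-x'$ is a convex combination of the gradients of the pieces active at $x'$, and then $\nabla\widetilde h(x)=x-x'$.

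Hence $\|x-x'\|\le\Lambda$, and a piece whose value at $x$ is below $h(x)-2\Lambda^2$ is inactive at $x'$. Deleting such pieces changes neither $\widetilde h(x)$ nor $\nabla\widetilde h(x)$.

**(F4)** Let $v,u_1,\dots,u_{l+1}$ be independent $\mathcal N(0,I/d)$ vectors, and let $w_a=v+u_a$. Given $w_1,\dots,w_l$, the vector $w_{l+1}$ is Gaussian with mean $\frac1{l+1}\sum_{a\le l}w_a$ and covariance $(1+\frac1{l+1})I/d$.

**(F5)** (Pinelis, 1994.) The mean of $l$ independent centered vectors of norm at most $\zeta$ has norm above $t$ with probability at most $2\exp(-lt^2/(2\zeta^2))$.

## C Missing Proofs and Details From Section 2

### C.1 The Hard Instance

We work in normalized units and rescale in Section C.4. All implied constants are absolute. Put

$$q=4k,\quad \kappa=\sqrt q,\quad \eta=\tfrac1{16},\quad Z=10q^2,\quad Y=200q^2,\quad A=300q^2,\quad H=q^5 .$$

The instance has $N\ge1$ *phases*, where $N$ is chosen in Section C.4 so that $NH=\Theta(T)$. Let $W=C_2NH$, where the absolute constant $C_2\ge10$ is fixed in Lemma C.3. Finally, let

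$$E=16N\big((q+1)A^2+H\big)=O(NH),\qquad M=\lceil2^{nmH}\ln(100N)\rceil .$$

**Teams and keys.** Split the workers into $q$ teams of size at most $2n/q$. Let $\Gamma$ be a uniformly random set of $\beta$ teams, and let $\mathcal B$ be their union. Then $|\mathcal B|\le\delta n/2\le n/4$.

The set of keys is $\mathcal A=[q]\times\{0,\dots,M\}$. The attack will choose a vector $\mathbf r\in[M]^N$. In phase $p$, team $\gamma$ holds the key $(\gamma,0)$ if $\gamma\notin\Gamma$, and the key $(\gamma,r_p)$ otherwise. Let $\mathcal K_p$ be the set of these $q$ keys.

**Switches.** There is a *key switch* $(p,a)$ for every $p\in[N]$ and $a\in\mathcal A$. There are also switches $\ell\in[NH]$, called *links*, and link $\ell$ belongs to phase $\lceil\ell/H\rceil$. Key switches and the links $H,2H,\dots,NH$ are *heavy*. Put $\theta_b=8A$ for heavy switches $b$, and $\theta_b=8$ for the others.

**Random vectors and tables.** Let $\mathcal E$ be a family of independent $\mathcal N(0,I/d)$ vectors consisting of:

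- a vector $e_b$ for each switch $b$;
- vectors $v_{p,S}$ and $u_{p,S,a}$ for each phase $p$, each $S\subset\mathcal A$ with $|S|<k$, and each $a\notin S$.

Write

$$s_b(x)=\langle e_b,x\rangle,\qquad w_{p,S,a}=v_{p,S}+u_{p,S,a},\qquad z_{p,S,a}(x)=\langle w_{p,S,a},x\rangle .$$

A *table* for a phase assigns a bit $\xi_{\ell,i,j}$ to each of its links $\ell$ and each pair $(i,j)\in[n]\times[m]$, with at most $nm/2$ zeros per link. Let $\Xi$ be the set of tables. For every $p\in[N]$ and $r\in\{0,\dots,M\}$, draw $\xi^{p,r}$ uniformly from $\Xi$. The vectors, the tables and $\Gamma$ are mutually independent.

**Potential.** Let $D_b(t)=\mathrm{dist}(t,[-1,1]\cup[\theta_b,\infty))$ and $U_b(t)=\int_0^{t_+}D_b$, so that $0\le U_b\le\theta_b^2/4$. Define

$$P=\frac12\sum_b(-1-s_b)_+^2-\sigma_E\Big(\sum_bU_b(s_b)\Big).$$

**States and gates.** A *state* $\pi$ is a set of switches. Its cell is

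$$\mathcal C_\pi=\{s:\ s_b\ge\theta_b\text{ for }b\in\pi,\ \ |s_b|\le1\text{ for }b\notin\pi\}.$$

A *heavy state* $\chi$ is a set of heavy switches. Its cell $\mathcal C'_\chi$ imposes the same constraints on the heavy coordinates only. The *gates* are

$$\psi_\pi=\psi(\mathrm{dist}(s,\mathcal C_\pi)),\qquad \Psi_\chi=\psi(\mathrm{dist}(s,\mathcal C'_\chi)/A).$$

Distinct cells are at distance at least $7$, and distinct heavy cells at distance at least $7A$. Therefore the gates of each kind have disjoint closed supports.

The *phase* of a state or heavy state is the least $p$ such that it does not contain link $pH$. Its *committee* $S$ is the set of keys $a$ such that it contains $(p,a)$. States without a phase are omitted from all sums. Let $\ell(\pi)$ be the first link of phase $p$ outside $\pi$. Let $r(S)$ be the largest second coordinate of a key in $S$.

**Losses.** For $|S|<k$, define

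$$h^0_{p,S}=\max\Big\{Z,\ \max_{a\notin S}\eta|z_{p,S,a}|\Big\},\qquad h^1_{p,S}=\max\Big\{Z,\ \max_{a\notin S}\big(\eta|z_{p,S,a}|+\max\{\kappa s_{(p,a)},-3q\}\big)\Big\}.$$

Let $a$ be the key of worker $i$ in phase $p$. Put $\phi_{p,S,i}=\sigma_Y(z_{p,S,a})$ if $a\notin S$, and $\phi_{p,S,i}=0$ otherwise. With $p$ and $S$ denoting the phase and committee of the summation index, set

$$F_{i,j}=5P-\sum_{\chi:\,|S|<k}\Psi_\chi\cdot\big(\phi_{p,S,i}+\widetilde h^1_{p,S}-\widetilde h^0_{p,S}\big)-\sum_{\pi:\,|S|\ge k}\psi_\pi\cdot\xi^{p,r(S)}_{\ell(\pi),i,j}\,\sigma_2(s_{\ell(\pi)}). \tag{2}$$

The first sum pushes the iterate to add a key to the committee. Once there are $k$ keys, the second sum pushes the next link, but only in the components selected by the table.

To handle unbounded queries, let $\rho(x)=\sigma_W(\|x\|)\,x/\|x\|$, with $\rho(0)=0$. Let $J(0)=0$ and $J'(t)=\min\{1,(t-W+1)_+\}$. The normalized losses are

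$$\widehat f_{i,j}(x)=F_{i,j}(\rho(x))+J(\|x\|).$$

We write $F$ and $\widehat f$ for the averages over good pairs. **The losses of good workers do not depend on $\mathbf r$.**

**Near-orthogonality.** Let $\mathcal O$ be the event that $|\langle e,e'\rangle-\mathbf 1_{e=e'}|\le1/(16W^2)$ for all $e,e'\in\mathcal E$. We have $|\mathcal E|\le NH+2N(|\mathcal A|+1)^k$, so $\ln|\mathcal E|=O(nmW^2)$. Since $W=O(T)$ and $d\ge C_0nmT^6$, Bernstein's inequality gives

$$\mathbb P(\mathcal O^c)\le2|\mathcal E|^2e^{-\Omega(d/W^4)}\le0.01$$

for large $C_0$. The following facts hold on $\mathcal O$.

- **(O1)** Any subfamily of at most $8W^2$ vectors has Gram eigenvalues in $[1/2,3/2]$, by Gershgorin's theorem.
- **(O2)** We have $\|e_b\|\le1.01$ and $\|w_{p,S,a}\|\le1.5$. So (F3) applies to $h^0$ and $h^1$ with $\Lambda=1.1\kappa$, and $2\Lambda^2\le3q$.
- **(O3)** On the support of $\Psi_\chi$, we have $|s_{(p,a)}|\le3A+1$ for $a\notin S$. So $|h^1-h^0|\le\kappa(3A+1)$ there, and the bracket in (2) is at most $A+\kappa(3A+1)+q\le5\kappa A$ in absolute value.

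### C.2 Key Lemmas

**Lemma C.1 (Regularity).** *There is an absolute constant $C$ such that, on $\mathcal O$, for all $\mathbf r$, $i\in[n]$ and $j\in[m]$, the function $\widehat f_{i,j}$ is $C$-smooth and*

$$\|\nabla\widehat f_{i,j}-\nabla\widehat f\|\le16,\qquad \widehat f(0)-\inf\widehat f\le CNH .$$

*Proof.* Let $\|x\|<2W$. At most $6W^2$ switches have $|s_b(x)|\ge1$. Otherwise, (O1) applied to $\lfloor6W^2\rfloor+1$ of them would give $6W^2<\sum s_b^2\le\frac32\|x\|^2$, a contradiction. The other switches do not affect $P$ or the gates near $x$. So these functions locally depend on $x$ through a linear map of norm at most $\sqrt{3/2}$.

As a function of $s$, the sum $U=\sum_bU_b(s_b)$ is nonnegative and $1$-smooth, so $\|\nabla U\|^2\le2U$. Since $|\sigma_E''|\le1/E$ and $\sigma_E''$ vanishes beyond $2E$, the potential $P$ is $6$-smooth in $s$.

Near $x$, each sum in (2) has at most one nonzero term. The bracket is $O(\kappa)$-Lipschitz and $O(1)$-smooth. By (F2), (O3) and the product rule, its product with $\Psi_\chi$ is $O(1+\kappa/A)$-smooth. The terms of the second sum are $O(1)$-smooth. Hence $F_{i,j}$ is $O(1)$-smooth on the ball of radius $2W$.

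Since $\|\nabla F_{i,j}(0)\|=O(\kappa)$, the gradient is $O(W)$ on this ball. The map $\rho$ takes values in the ball of radius $3W/2$. Its Jacobian has norm at most $1$ and is $O(1/W)$-Lipschitz. The function $J(\|x\|)$ is $1$-smooth. Together these facts prove the smoothness claim.

Only the terms $\Psi_\chi\phi_{p,S,i}$ and the second sum depend on $(i,j)$. Their gradients have norm at most $\sqrt{3/2}+1.5<3$ and $3\sqrt{3/2}+1.01<5$, respectively. This gives the bound $16$.

Finally, $P(0)=0$, $P\ge-3E/2$ and $J\ge0$. The two sums together are bounded by $5\kappa A+3=O(\sqrt H)$. This bounds the initial gap. ∎

Next we describe what a method can see. Fix $\Gamma$ and $\mathbf r$. The *view* $X_p$ of phase $p$ consists of:

- the vectors $e_{(p,a)}$ with $a\in\mathcal K_p$;
- the vectors $w_{p,S,a}$ with $S\subset\mathcal K_p$, $|S|<k$ and $a\in\mathcal K_p\setminus S$.

Within a view, keys are named by their team numbers only. The joint law of the views and the link vectors is therefore the same for every fixed $(\Gamma,\mathbf r)$.

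For a *level* $\nu\in\{0,\dots,NH-1\}$, let $p(\nu)$ be the phase of link $\nu+1$. The *visible* switches are the links $\ell\le\nu$ and the key switches $(p,a)$ with $p\le p(\nu)$ and $a\in\mathcal K_p$. A point $y$ is *$\nu$-tame* if two conditions hold:

- **(T1)** $|s_b(y)|<1$ for every invisible switch $b$.
- **(T2)** For all $p\le p(\nu)$, all $S\subset\mathcal K_p$ with $|S|<k$, and all $a\notin\mathcal K_p$,
$$|z_{p,S,a}(y)|<\frac q{q+1}z^*_{p,S}(y)+1,\qquad\text{where } z^*_{p,S}=\max_{a'\in\mathcal K_p\setminus S}|z_{p,S,a'}| .$$

Given bits $\xi=(\xi_{\ell,i,j})$, define the *reduced loss* $F^\nu_{i,j}$ by three changes to (2):

1. Delete the invisible switches from $P$, from the states and from the cells.
2. Delete the keys outside $\mathcal K_p$ from $h^0_{p,S}$ and $h^1_{p,S}$.
3. Replace $\xi^{p,r(S)}$ by $\xi$.

A state of visible switches has phase at most $p(\nu)$ and has $\ell(\pi)\le\nu+1$. Thus $F^\nu_{i,j}$ is determined by the views $X_1,\dots,X_{p(\nu)}$, the vectors $e_1,\dots,e_\nu$, the bits $\xi_{\ell,i,j}$ with $\ell\le\nu+1$, and, **only if $\xi_{\nu+1,i,j}=1$**, the vector $e_{\nu+1}$. Its formula does not otherwise involve $\Gamma$ or $\mathbf r$.

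Call $y$ *clean* if some gate in the second sum of $F^\nu_{i,j}$ is nonzero at $y$ and its committee contains no key of a team in $\Gamma$.

**Lemma C.2 (Hidden parts are inactive).** *Assume $\mathcal O$, and let $y$ be $\nu$-tame. Changes 1 and 2 affect neither the value nor the gradient of $F_{i,j}$ at $y$. The same holds for change 3 if $y$ is not clean and $\xi$ agrees with $\xi^{p,r_p}$ in every phase $p\le p(\nu)$.*

*Proof.* By (T1), near $y$ the invisible switches contribute nothing to $P$, and nothing to the distance from the cell of a state of visible switches. The gates of all other states vanish near $y$. This handles change 1.

For change 2, let $S\subset\mathcal K_p$ and put $Z^*=\max\{Z,\eta z^*_{p,S}(y)\}$. Both $h^0(y)$ and $h^1(y)$ are at least $Z^*-3q$. Since $q\ge4$, we have $Z^*/(q+1)\ge8q$. By (T1) and (T2), the value at $y$ of any piece belonging to a key outside $\mathcal K_p$ is at most

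$$Z^*-\frac{Z^*}{q+1}+\eta+\kappa<Z^*-7q .$$

By (F3) and (O2), these pieces can be deleted.

If $y$ is not clean, any nonzero gate in the second sum has $r(S)=r_p$. A gate that vanishes at $y$ also has zero gradient there. This handles change 3. ∎

**Lemma C.3 (Large gradient).** *Assume $\mathcal O$. If $\rho(x)$ is $\nu$-tame for some $\nu<NH$, then $\|\nabla\widehat f(x)\|>1/20$.*

*Proof.* Let $y=\rho(x)$.

**Step 1: $\|\nabla F(y)\|\ge1/12$.** By Lemma C.2, $\nabla F(y)$ is a linear combination of at most $N(q+H)+q+1\le W$ vectors of $\mathcal E$. By (O1), it suffices to show that the coefficient vector has norm at least $1/8$.

Write $D_b=D_b(s_b(y))$ and $D=(\sum_bD_b^2)^{1/2}$. Then $D$ is the distance from $s(y)$ to the nearest cell. Only visible switches contribute to $U$, so $U\le E$ and $\nabla P(y)=-\sum_bD_be_b$.

Suppose first that $D\ge1$, and consider the coefficients of the vectors $e_b$. The potential contributes $-5D_b$. Differentiating the factors that multiply the gates gives nonpositive contributions. The derivative of a gate $\psi_\pi$ contributes a vector of norm at most $3\le3D$.

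By (O3), the derivative of a gate $\Psi_\chi$ contributes a vector of norm at most $5\kappa$. It does so only if $\mathrm{dist}(s,\mathcal C'_\chi)\in(A,3A)$. In that case all heavy cells are at distance more than $A$, so $D\ge A\ge5\kappa$. The coefficient vector therefore has norm at least $5D-3D-D\ge1$.

Now suppose that $D<1$. Let $\pi$ be the state of the nearest cell, and let $\chi$ be its heavy part. Near $y$ we have $\psi_\pi=\Psi_\chi=1$, and all other gates vanish. The state $\pi$ consists of visible switches, so it has a phase $p$ and a committee $S\subset\mathcal K_p$. Switches outside $\pi$ have $|s_b|<2$. There are three cases.

- *Case $|S|\ge k$.* At least $nm/2-nm/4$ good pairs have table entry $1$ at link $\ell(\pi)$. So the coefficient of $e_{\ell(\pi)}$ is at most $-1/4$.

- *Case $|S|<k$ and $\eta z^*_{p,S}\le Z+6q$.* Then $z^*_{p,S}\le184q^2<Y$, so every $\sigma_Y$ is in its linear range. Fewer than $n/2$ workers hold a key in $S$, so at least $n/4$ good workers do not. The two envelopes change the coefficient of $v_{p,S}$ by at most $2\eta$. This coefficient is therefore at most $-1/4+1/8$.

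- *Case $|S|<k$ and $\eta z^*_{p,S}>Z+6q$.* Then $h^1(y)>Z+3q$, so the constant piece of $h^1$ is inactive at the minimizer $y'$ from (F3). Also $\kappa s_{(p,a)}(y')\ge-2\kappa-1.2q>-3q$ for $a\notin S$. So all active pieces have the form $\pm\eta z_{p,S,a}+\kappa s_{(p,a)}$ with $a\in\mathcal K_p\setminus S$. The coefficients of the corresponding vectors $e_{(p,a)}$ are nonpositive and sum to at most $-\kappa$. There are at most $q$ of them, so their norm is at least $\kappa/\sqrt q=1$.

**Step 2: $\langle\nabla F(y),y\rangle\ge-C_1NH$**, where the absolute constant $C_1$ does not depend on $C_2$. We bound each contribution.

- The potential contributes $-5\sum_bD_bs_b\ge-5\sum_{b\text{ visible}}\theta_b^2\ge-20E$.
- The gradient of a gate involves only visible switches with $|s_b|\le8A$, and there are at most $2NH$ visible switches. So the gates contribute at most $(5\kappa+3)\,8A\sqrt{2NH}=O(NH)$ in absolute value.
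- The functions $\sigma_Y$ and $\sigma_2$ contribute $O(Y)$, by (F1).
- Every affine piece has a constant term of size at most $Z$. So (F3) gives $|\langle\nabla\widetilde h(y),y\rangle-h(y)|\le Z+3q$ for $h=h^0,h^1$. By (O3), the difference of the envelopes contributes $O(\kappa A)$.

**Step 3.** Choose $C_2$ so that $2C_1NH/(W-1)\le1/500$. If $\|x\|\le W$, then $y=x$, and $J'(\|x\|)=0$ unless $\|x\|\ge W-1$. Hence

$$\|\nabla\widehat f(x)\|^2\ge\|\nabla F(x)\|^2-\frac{2C_1NH}{W-1}\ge\frac1{144}-\frac1{500}>\frac1{400}.$$

If $\|x\|>W$, then $\|y\|\ge W$, and the radial derivative of $\widehat f$ is

$$1+\sigma_W'(\|x\|)\frac{\langle\nabla F(y),y\rangle}{\|y\|}\ge1-\frac{C_1NH}W>\frac12 .\qquad∎$$

### C.3 The Attack

Fix a method that always stops after at most $Q$ calls and $N$ refreshes.

**The ideal run.** This auxiliary run starts at level $\nu=0$. A call $(i,j,x)$ is answered with the value and gradient of $F^\nu_{i,j}(\rho(\cdot))+J(\|\cdot\|)$ at $x$. After that, the level increases by one if $\xi_{\nu+1,i,j}=1$. Refreshes return the true seeds. The run ends when the method stops or the level reaches $NH$.

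Phase $p$ begins when the level reaches $(p-1)H$. At that moment its bits $\xi$ are fixed as follows.

**The resisting table.** Simulate the continuation of the ideal run until the method refreshes, stops or finishes the phase. Start from the all-ones table. At level $\ell-1$, before answering a call $(i,j,x)$, apply two rules:

- If this is one of the first $\lfloor nm/4\rfloor$ calls at this level, set $\xi_{\ell,i,j}=0$.
- If $i$ is one of the first $\lfloor n/4\rfloor$ distinct workers called at this level, set $\xi_{\ell,i,j'}=0$ for all $j'$.

No bit changes after it has been read, and each link receives at most $nm/2$ zeros. The result is a table in $\Xi$. It depends on the history, the views up to phase $p$ and the link vectors, but not on future seeds.

Suppose that a phase is completed without a refresh. Then the ideal run follows this simulation, so each of its $H$ levels contains more than $nm/4$ calls. Each level also contains at least $\lfloor n/4\rfloor\ge n/8$ changes of worker. Therefore, if the ideal run reaches level $NH$,

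$$\min\Big\{\frac{\mathsf C}{nm},\frac{\mathsf V}n\Big\}\ge\frac{(N-\mathsf R)_+\,H}8 . \tag{3}$$

**Choice of the keys.** When phase $p$ begins, the attacker considers each $r\in[M]$. It forms the view that $r_p=r$ would produce and computes the corresponding resisting table. It calls $r$ a *match* if this table equals $\xi^{p,r}$.

It sets $r_p$ to the first match, or to $1$ if there is none. In either case, the ideal run uses the view and the resisting table of $r_p$. For phases that never begin, define $r_p$ in the same way with the all-ones table as the target.

The Byzantine workers answer as in the ideal run for as long as the real run agrees with it, and arbitrarily afterwards. This uses only seeds already drawn, so it is an attack in the sense of Definition 2.2.

**Lemma C.4.** *With probability at least $0.96$, all of the following hold:*

*(a) every phase has a match;*

*(b) no call $(i,j,x)$ of the ideal run has $\rho(x)$ clean;*

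*(c) for every point $x$ called or output at a level $\nu<NH$ of the ideal run, $\rho(x)$ is $\nu$-tame.*

*Proof.* **(a)** Condition on $\mathcal E$, on $\Gamma$, on the whole sequence of seeds, and on the random tables of the phases before $p$. The $M$ target tables of phase $p$ are then fixed. So the events "$r$ is a match" are independent, and each has probability exactly $1/|\Xi|$. The probability that some phase has no match is at most $Ne^{-M/|\Xi|}\le0.01$.

The conditional law of $r_p$ does not depend on what we conditioned on. By induction on $p$, the vector **$\mathbf r$ is independent of $(\mathcal E,\Gamma,\text{seeds})$**.

**(b)** By this independence, the views, link vectors and seeds have the same conditional law for every value of $(\Gamma,\mathbf r)$. They are therefore jointly independent of $\Gamma$. The ideal run, including its resisting tables, is a deterministic function of them.

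At each call, at most one gate of the second sum is nonzero. Its committee comes from at least $k=q/4$ teams, and this set of teams is independent of $\Gamma$. It misses $\Gamma$ with probability at most $(3/4)^\beta\le1/(50Q)$. A union bound over the calls gives failure probability at most $0.02$.

**(c)** Condition on $\Gamma$ and the seeds. First consider the ideal run with a fixed vector $\mathbf r$ and fixed bits $\xi$. All points submitted at level $\nu$ are then functions of $X_1,\dots,X_{p(\nu)}$ and $e_1,\dots,e_\nu$. This includes the point of the call that raises the level, because $e_{\nu+1}$ first appears in the answer to that call.

Condition also on these vectors. Each invisible $e_b$ is still $\mathcal N(0,I/d)$. For each $w_{p,S,a}$ in (T2), fact (F4) applies with $l=q-|S|\le q$. So the conditional mean of $z_{p,S,a}(\rho(x))$ is at most $\frac q{q+1}z^*_{p,S}(\rho(x))$ in absolute value. All conditional variances are at most $2\|\rho(x)\|^2/d\le4.5W^2/d$. Hence each inequality in (T1) and (T2) fails with probability at most $2e^{-d/(9W^2)}$.

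The actual ideal run is one of these fixed runs, and there are at most $(M|\Xi|)^N=e^{O(nmW^2)}$ of them. Since $\ln Q\le k\le W$, the total failure probability is at most

$$(M|\Xi|)^N\cdot NH(Q+1)\,|\mathcal E|\cdot2e^{-d/(9W^2)}\le0.01$$

for large $C_0$. ∎

### C.4 General Non-Convex Functions

*Proof of Theorem 2.1.* With $C$ from Lemma C.1, set

$$N=\Big\lfloor\frac T{400C^2H}\Big\rfloor,\qquad f_{i,j}(x)=\frac{400C\varepsilon^2}L\,\widehat f_{i,j}\Big(\frac{Lx}{20C\varepsilon}\Big).$$

Outside $\mathcal O$, use identically zero losses instead. Since $H=1024k^5$, a large $C_0$ ensures $N\ge1$. Then $k^5N\ge c_0T$ for an absolute constant $c_0$.

The rescaling multiplies gradients by $20\varepsilon$. By Lemma C.1, the losses are $L$-smooth, the initial gap is at most $\Delta$, and $\|\nabla f_{i,j}-\nabla f\|\le320\varepsilon\le\zeta$. The rescaling is a fixed bijection on queries and answers, so we may continue in normalized units.

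Force the method to stop before it exceeds $Q$ calls or $N$ refreshes. This does not affect the runs in the event (1). Apply the attack of Section C.3.

With probability at least $0.95$, both $\mathcal O$ and the conclusions of Lemma C.4 hold. On this event, Lemma C.2 and the chain rule show that good workers give exactly the ideal answers. By induction on the actions, the real run coincides with the ideal run until the latter ends.

If the method stops at a level below $NH$, Lemma C.3 gives $\|\nabla f(\widehat x)\|>\varepsilon$. Otherwise (3) gives

$$\min\Big\{\frac{\mathsf C}{nm},\frac{\mathsf V}n\Big\}+k^5\mathsf R\ge k^5\big(128(N-\mathsf R)_++\mathsf R\big)\ge k^5N\ge c_0T .$$

In both cases, the event in (1) does not occur. ∎

*Proof of Corollary 2.1.* If the method can exceed $Q$ calls, there is nothing to prove. Otherwise, (1) shows that $\mathsf C/(nm)+k^5\mathsf R\ge c_0T$ with probability at least $0.4$. This proves (a).

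For (b), use $\mathsf R\le1+\mathsf C/\tau$ and $k^5\le c_0T/2$. They give $\mathsf C\,(1/(nm)+k^5/\tau)\ge c_0T/2$, which implies the claim. ∎

*Proof of Corollary 2.2.* Simulate the protocol centrally, postponing each worker's calls until it next speaks. This gives a method with the same output, whose number of visits is at most the number of uplink messages. An attack on this method is also an attack on the protocol, in which the Byzantine workers run the prescribed code on the forged answers.

By (1), $\mathsf V\ge c_0nT/2$ with probability at least $0.4$, which proves the first claim. For the second, a message erased by $\mathcal Q$ need not be sent, because the seeds reveal the erasure. The expected number of remaining messages is $nK/(1+\omega)$. ∎

### C.5 Upper Bounds

*Proof of Theorem 2.2.* Let $\delta'=\varepsilon/(100\zeta)\ge2\delta$. Call a batch *accurate at $x$* if at most a $\delta'$ fraction of its pairs is Byzantine, and the mean of its good gradients is within $\varepsilon/8$ of $\nabla f(x)$.

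In an accurate batch, the good gradients form a family of diameter at most $2\zeta$. The selected family is at least as large. So the two families intersect, and their union has diameter at most $4\zeta$. Their uniform distributions are within total variation distance $\delta'/(1-\delta')\le2\delta'$. Hence

$$\|g^t-\nabla f(x^t)\|\le8\delta'\zeta+\varepsilon/8\le\varepsilon/4 .$$

If the algorithm stops, then $\|\nabla f(x^t)\|\le\varepsilon$. Otherwise $\|\nabla f(x^t)\|\ge\varepsilon/2$, and smoothness gives

$$f(x^{t+1})\le f(x^t)-\frac{\|\nabla f(x^t)\|^2-\|g^t-\nabla f(x^t)\|^2}{2L}\le f(x^t)-\frac{3\varepsilon^2}{32L}. \tag{4}$$

So with accurate batches, the algorithm stops within $12T$ iterations. The full batch is always accurate, which proves (a).

By Hoeffding's inequality and (F5), a uniform batch $I$ is inaccurate at a fixed point with probability at most $3\exp(-\Omega(|I|\varepsilon^2/\zeta^2))$. This remains true with $\varepsilon/16$ in place of $\varepsilon/8$. In (b), the batch $I_t$ is independent of $x^t$, so a union bound over the iterations suffices.

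For (c), note that while (4) holds we have $\|\nabla f(x^t)\|\le\sqrt{2L\Delta}$. The iterates therefore stay in a ball of radius $O(T^{3/2}\varepsilon/L)$. This ball has an $\varepsilon/(32L)$-net of size $T^{O(d)}$. A union bound gives accuracy $\varepsilon/16$ on the net, and smoothness gives accuracy $\varepsilon/8$ on the whole ball. ∎

### C.6 Further Details on the Obtained Results

**Data poisoning.** Suppose the method refreshes only once, before its first call. Then the attacker can compute the whole vector $\mathbf r$ in advance. Lemmas C.1 and C.2 cover all $i\in[n]$. So the Byzantine workers can follow the protocol faithfully on the losses $f_{i,j}$ determined by $\mathbf r$, and (1) still holds. These losses obey the same smoothness and heterogeneity bounds as the good ones.

**A short secret does not help.** Suppose the method also holds $\mathsf S$ bits that the attacker never sees. In the simulation defining the resisting table, predict each action by a plurality vote among the secrets consistent with the history. Every wrong prediction at least halves this set, as in the halving algorithm (Littlestone, 1988). So at most $\mathsf S$ further phases deviate from their simulation. Lemma C.4 is unchanged once the secret is listed with the seeds. Hence (1) holds with $\mathsf R+\mathsf S$ in place of $\mathsf R$.

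**Some heterogeneity is necessary.** If $\zeta\le\varepsilon/4$, run Algorithm 1 with one random pair reused at every iteration. This pair is good with probability at least $1-\delta$, and then (4) holds. Thus one seed and $O(T)$ calls suffice. The condition $\zeta\ge320\varepsilon$ is therefore sharp up to its constant.

**Unbounded computation is necessary.** Following Fiat and Shamir (1986), let Algorithm 1 obtain $I_t$ by evaluating a public random oracle at $x^t$. Suppose all parties together evaluate the oracle at most $N_{\rm hash}$ times. A union bound over these evaluations shows that batches of size $O(\zeta^2\varepsilon^{-2}\log N_{\rm hash})$ are all accurate with probability $0.9$. Against bounded attackers, hashing the iterate can therefore replace fresh seeds.
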